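# One- and Two-Point Protection Control All Higher Orders on Bounded-Degree Networks with Quadratic Security Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In security games with contagion and quadratic costs, the low-budget equilibrium is described by two network metrics, which record the single nodes and the pairs of nodes that can block an infection. On a large network a small budget can immunize many nodes, so it is unclear when larger blocking sets may be ignored. We prove that, on connected networks of bounded degree, the two metrics control all the others. We read an index $\Lambda$ off them and show that the term of order $k$ in the infection probability is at most $(C\Lambda\|\mathbf q\|^2/k)^{k/2}$, where $\mathbf q$ is the investment and $C$ depends only on the maximum degree. The least budget that halves the contagion probability between some two nodes is of order $1/\Lambda$. If targeting is costly enough for the attacker, the second-order equilibrium formula is accurate once the defender's cost parameter is a large multiple of $\Lambda$, whatever the network size. The proofs rest on an inequality for independent node failures that needs no degree bound. It implies that every 3-connected graph on $n$ nodes stays connected with high probability when nodes fail with probability $o(n^{-1/2})$, which is best possible.

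## 1 Introduction

An investment in the security of one machine protects that machine, and it may also shield others by blocking the routes along which an intrusion spreads. The second benefit depends on the topology of the system. A defender therefore needs to know which features of the topology matter for a given budget.

Botteghi, Centonze, Pastorello and Tantari [4] study this problem in a Stackelberg game. The defender makes node $i$ immune with probability $q_i$, at total cost $\frac\alpha2\sum_iq_i^2$, and an attacker then chooses where to seed an infection. For a fixed network and $\alpha\to\infty$, they express the equilibrium through the *1-point* and *2-point protection* tensors, which list the nodes and the pairs of nodes that separate a target from a seed. They remark that $k$-point protection could be defined for every $k$.

In this work we ask whether $k$-point protection with $k\ge3$ can become important at budgets that the first two tensors indicate are small. Taylor's theorem does not settle this. A budget $\sum_iq_i^2=B$ spread evenly over $n$ nodes immunizes about $\sqrt{Bn}$ of them. On a large network, a tiny budget thus activates a huge number of triples, quadruples and larger sets.

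For networks of bounded degree the answer is no. One number $\Lambda$, computed from the two tensors, bounds the protection metrics of every order. It also determines, up to a constant factor, the budget at which contagion can first be halved.

The mechanism can be seen on a circular strip with $n$ nodes and width $w$. A uniform investment cuts the strip when $nq^w$ is of order one, at a cost of order $n^{1-2/w}$. This cost vanishes only for $w=1$, and a strip of width one is visible in the 2-point tensor. We show that no network of bounded degree hides a cheaper mechanism. Width two is exactly critical, so the estimates cannot afford to lose even a factor $\log n$.

The paper is organized as follows. Section 2 recalls the model and defines $\Lambda$. Section 3.1 states the fragmentation inequality and determines the critical budget. Section 3.2 bounds the higher protection metrics, and Section 3.3 applies this bound to the equilibrium. Section 3.4 treats costs $\sum_iq_i^p$ with $p>1$. Section 4 gives examples of sharpness. The main proofs are in Appendices A and B.

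### 1.1 Background and related literature

The contagion mechanism is that of Aspnes, Chang and Yampolskiy [2] and of Acemoglu, Malekian and Ozdaglar [1]. The second-order expansion originates in [1] and is extended to heterogeneous value profiles in [4]. The result of [4] concerns a fixed network and does not say how large $\alpha$ must be.

Our question is also one about network reliability. For *edge* failures with a common probability, the classical bounds in terms of the edge connectivity $c$ are due to Lomonosov and Polesskii [17] and Karger [15]. The work closest to ours is that of Harris and Srinivasan [13]. They show that a graph with odd $c$ has $O(n^{2k/(c+1)})$ cuts with at most $k$ edges. Odd connectivity thus behaves like the next even value, because minimum cuts are scarce. We use this idea.

For *node* failures, minimum cuts need not be scarce: a wheel is 3-connected and has order $n^2$ cuts of size three. Minimum node cuts are counted by Kanevsky [14] and classified by Pettie and Yin [19], but those results do not control larger cuts. Censor-Hillel, Ghaffari, Giakkoupis, Haeupler and Kuhn [7] prove that node connectivity is robust under uniform node sampling, and Christoph, Hunter and Sudakov [11] give a new proof and extensions. Both need connectivity at least of order $\log n$. Our bounds apply at constant connectivity and to unequal failure probabilities, and they have the optimal exponent.

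We reduce node failures to hyperedge failures, for which recent work has focused on approximation algorithms [6, 21]. The structure of minimum hypergraph cuts that we use is known [8, 9, 12]. Our reduction is a stochastic-domination version of random separation [5] and of the independence covering lemma [16]. To pass from first moments to exponential moments we adapt an inequality of Samorodnitsky [20].

## 2 Model

### 2.1 Contagion on Networks

Throughout, $\mathcal G=(V,E)$ is a connected simple graph with $n\ge3$ nodes, degrees $d_i$ and maximum degree $\Delta$. Connectivity means node connectivity, and a graph is *disconnected* if it has at least two components. We write $\|\cdot\|$ for the Euclidean norm and $\mathbf x^T=\prod_{i\in T}x_i$.

Given $\mathbf q\in[0,1]^V$, the *immune set* $S$ contains each node $i$ independently with probability $q_i$. The *transmission network* is $\mathcal G-S$. A seed $u$ infects $v$ with probability
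$$P_{uv}(\mathbf q)=\mathbb P(\text{some path from $u$ to $v$ has no node in }S).$$
In particular $P_{uu}=1-q_u$. This probability is a multilinear polynomial,
$$P_{uv}(\mathbf q)=\sum_{T\subseteq V}c_{uv}(T)\,\mathbf q^T,\qquad c_{uv}(T)=\sum_{A\subseteq T}(-1)^{|T\setminus A|}P_{uv}(\mathbf 1_A).\tag{1}$$

### 2.2 Security Game Framework

The defender and the attacker have nonnegative value profiles $\mathbf z$ and $\boldsymbol\eta$, each normalized to sum to one. The defender commits to $\mathbf q$, and the attacker then chooses a distribution $\boldsymbol\phi$ for the seed. For parameters $\alpha,\theta>0$, the attacker's utility and the defender's loss are
$$\mathcal U_a=\sum_{u,v}\phi_u\eta_vP_{uv}(\mathbf q)-\frac\theta2\|\boldsymbol\phi\|^2,\qquad \mathcal L_d=\sum_{u,v}\phi_uz_vP_{uv}(\mathbf q)+\frac\alpha2\|\mathbf q\|^2 .$$
By strict concavity the attacker has a unique best response $\boldsymbol\phi^*(\mathbf q)$. A strong Stackelberg equilibrium (SSE) is therefore given by a minimizer $\mathbf q^*$ of $\mathcal L_d(\mathbf q;\boldsymbol\phi^*(\mathbf q))$.

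**Definition 1 (Critical budget).** $B^*(\mathcal G)$ is the least value of $\|\mathbf q\|^2$ for which $P_{uv}(\mathbf q)\le\frac12$ for some $u,v$.

Below this budget, the risk term of $\mathcal L_d$ exceeds $\frac12$ for every value profile and every attack.

### 2.3 Protection Metrics

**Definition 2 ($k$-point protection).** A set $T$ of $k$ nodes is a *$k$-point protection* of $(u,v)$ if it meets every path from $u$ to $v$ and no proper subset of $T$ does.

The cases $k=1,2$ give the tensors of [4]. We set $a^i_{uv}=1$ if $\{i\}$ is a protection of $(u,v)$, and $b^{(i,j)}_{uv}=1$ if $i\ne j$ and $\{i,j\}$ is one. All other entries are zero. By (1), every protection $T$ has $c_{uv}(T)=-1$, and
$$P_{uv}(\mathbf q)=1-\sum_ia^i_{uv}q_i+\sum_{i<j}\bigl(a^i_{uv}a^j_{uv}-b^{(i,j)}_{uv}\bigr)q_iq_j+\sum_{|T|\ge3}c_{uv}(T)\,\mathbf q^T.\tag{2}$$

**Definition 3 (Protection index).** Nodes $i$ and $j$ are *partners* if $b^{(i,j)}_{uv}=1$ for some $u,v$. Let $b_i$ be the number of partners of $i$, and put
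$$\Lambda=\max\Bigl\{\max_{u,v}\sum_ia^i_{uv},\ \max_ib_i\Bigr\},\qquad W(\mathbf q)=\sum_id_i(1+b_i)\,q_i^2 .$$

A tree has $\Lambda$ equal to its diameter plus one, and a ring with $n\ge5$ has $\Lambda=n-3$. Every 3-connected network has $\Lambda=2$ and all $b_i=0$. In general,
$$\sum_ia^i_{uv}q_i\le\sqrt\Lambda\,\|\mathbf q\|,\qquad W(\mathbf q)\le2\Delta\Lambda\|\mathbf q\|^2.\tag{3}$$

## 3 Results

### 3.1 Fragmentation and the Critical Budget

Our first theorem bounds the combined effect of cuts of all sizes by a quadratic form. None of our numerical constants is optimized.

**Theorem 1 (Fragmentation inequality).** *Let $\mathbf q\in[0,1]^V$.*

*(a) If $\mathcal G$ is 2-connected, then $\mathbb P(\mathcal G-S\text{ is disconnected})\le2000\,W(\mathbf q)$.*

*(b) For every connected $\mathcal G$ and all $u,v$,*
$$0\le\prod_i(1-a^i_{uv}q_i)-P_{uv}(\mathbf q)\le2000\,W(\mathbf q).$$

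*(c) If $\mathcal G$ is 3-connected and $q_i=q$ for all $i$, then $\mathbb P(\mathcal G-S\text{ is disconnected})\le12000\,nq^2$, whatever the degrees.*

The proof is in Appendix A. Part (b) gives one half of the following characterization.

**Theorem 2 (Critical budget).** *Every connected network satisfies*
$$\frac{10^{-4}}{\Delta\Lambda}\le B^*(\mathcal G)\le\frac{64\Delta}{\Lambda}.$$

*Proof.* By Theorem 1(b) and (3),
$$1-P_{uv}\le\sqrt\Lambda\|\mathbf q\|+4000\Delta\Lambda\|\mathbf q\|^2.$$
This is less than $\frac12$ when $\|\mathbf q\|^2\le10^{-4}/(\Delta\Lambda)$, which proves the lower bound.

For the upper bound we may assume $\Lambda\ge16\Delta$, since $B^*\le1$. Suppose first that $\Lambda=\sum_ia^i_{uv}$ for some $u,v$. The choice $q_i=a^i_{uv}/\Lambda$ gives $P_{uv}\le e^{-1}$ and $\|\mathbf q\|^2=1/\Lambda$.

Otherwise $\Lambda=b_i$ for some $i$. Let $F$ be a minimal subgraph of $\mathcal G-i$ that contains the neighbors of $i$ and connects any two of them that are connected in $\mathcal G-i$. Then $F$ is a forest whose leaves are neighbors of $i$. Call a node *special* if it is a neighbor of $i$ or has degree at least three in $F$. There are fewer than $2\Delta$ special nodes, and they divide $F$ into fewer than $2\Delta$ paths.

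Let $\{i,j\}$ be a protection of $(u,v)$. The components of $u$ and of $v$ in $\mathcal G-\{i,j\}$ are each adjacent to both $i$ and $j$. Hence $j$ separates two neighbors of $i$ that are connected in $\mathcal G-i$, and so $j\in F$. If $j$ is not special, its removal splits its tree into two subtrees, each containing one of these two neighbors. Every path in $\mathcal G-i$ between the two subtrees then passes through $j$.

One of the paths of $F$ has at least $\Lambda/(2\Delta)-1$ partners of $i$ in its interior. Let $t$ be a median one, and choose $L\ge\Lambda/(8\Delta)\ge2$ partners on each side of $t$. A path from $t$ to $i$ first reaches a neighbor of $i$ within $\mathcal G-i$, so it contains all $L$ chosen nodes on one of the two sides. Invest $2/L$ in each chosen node. Then $P_{ti}\le2e^{-2}<\frac12$ and $\|\mathbf q\|^2=8/L\le64\Delta/\Lambda$. ∎

Thus, along a sequence of networks of bounded degree, the critical budget tends to zero if and only if $\Lambda\to\infty$.

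### 3.2 Higher-Order Protection Metrics

Theorem 1 bounds a sum in which terms may cancel. The next theorem bounds their absolute values. Put
$$K^2=6\cdot10^5\,\Delta^3\Lambda .$$

**Theorem 3 (Control of all orders).** *For every connected network, all $u,v$ and all $\mathbf y\in[0,\infty)^V$,*
$$\sum_{T}|c_{uv}(T)|\,\mathbf y^T\le\exp\Bigl(\sum_ia^i_{uv}y_i+3\cdot10^5\,\Delta^2\,W(\mathbf y)\Bigr)\le\exp\bigl(K\|\mathbf y\|+K^2\|\mathbf y\|^2\bigr).\tag{4}$$
*Consequently, for every $k\ge1$,*
$$\sum_{|T|=k}|c_{uv}(T)|\,\mathbf y^T\le\Bigl(\frac{e^4K^2\|\mathbf y\|^2}{k}\Bigr)^{k/2}.\tag{5}$$

The proof is in Appendix B. The left side of (5) dominates the sum of $\mathbf y^T$ over all $k$-point protections. Taking $\mathbf y=\mathbf 1$ shows that, in a 3-connected graph, two nodes have at most $(C\Delta^3n/k)^{k/2}$ minimal separators of size $k$, with $C$ absolute. For bounded degree this gives node cuts the exponent that [13] obtains for edge cuts when $c=3$.

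Applying (4) to $\mathbf y=\mathbf q/(K\|\mathbf q\|)$ shows that the last sum in (2) is at most $e^2(K\|\mathbf q\|)^3$ in absolute value whenever $K\|\mathbf q\|\le1$. Hence all 3-connected networks of bounded degree have the infection probabilities of the complete graph, up to an error $O(\|\mathbf q\|^3)$ that is uniform in $n$.

### 3.3 Equilibrium on Large Networks

Let $a^i_u(\mathbf z)=\sum_va^i_{uv}z_v$, and let $\operatorname{Cov}$ denote covariance over a uniformly random node $u$. The vector and the matrix in the expansion of [4] are
$$s_i=\frac1n\sum_ua^i_u(\mathbf z),$$
$$M_{ij}=\frac{1-\delta_{ij}}n\sum_{u,v}z_v\bigl(b^{(i,j)}_{uv}-a^i_{uv}a^j_{uv}\bigr)-\frac n\theta\Bigl[\operatorname{Cov}\bigl(a^i_u(\mathbf z),a^j_u(\boldsymbol\eta)\bigr)+\operatorname{Cov}\bigl(a^i_u(\boldsymbol\eta),a^j_u(\mathbf z)\bigr)\Bigr].$$
That expansion takes $\theta$ large enough for the constraints $\phi_u\ge0$ to be inactive. We use the explicit condition $\theta\ge n$. Below, $(\cdot)_+$ is the coordinatewise positive part.

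**Theorem 4 (SSE on large networks).** *There is an absolute constant $C$ with the following property. For every connected network and all normalized $\mathbf z,\boldsymbol\eta$, if $\theta\ge n$ and $\alpha\ge C\Delta^3\Lambda$, then the SSE is unique and*
$$\Bigl\|\mathbf q^*-\Bigl(\frac{\mathbf s}\alpha+\frac{\mathbf M\mathbf s}{\alpha^2}\Bigr)_+\Bigr\|\le C\Bigl(\frac{\Delta^3\Lambda}{\alpha}\Bigr)^2\frac{\|\mathbf s\|}{\alpha}.\tag{6}$$

*Proof.* Put $f_u=\sum_vz_vP_{uv}$ and $g_u=\sum_v\eta_vP_{uv}$, and let a bar denote the average over $u$. Since $0\le g_u\le1$ and $\theta\ge n$, the best response is $\phi^*_u=1/n+(g_u-\bar g)/\theta$. The defender therefore minimizes $\mathcal R(\mathbf q)+\frac\alpha2\|\mathbf q\|^2$, where
$$\mathcal R=\bar f+\frac n\theta\bigl(\overline{fg}-\bar f\,\bar g\bigr).$$
By (2), $\mathcal R(0)=1$, $\nabla\mathcal R(0)=-\mathbf s$ and $\nabla^2\mathcal R(0)=-\mathbf M$.

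By (4), $|P_{uv}|\le e^2$ on the complex ball of radius $1/K$, so $|\mathcal R|\le120$ there. Apply Cauchy's estimate along $j$ unit directions, on a polydisc of radius $1/(2jK)$. For $\|\mathbf q\|\le1/(2K)$ this bounds the operator norms:
$$\|\nabla^2\mathcal R(\mathbf q)\|\le C'K^2,\qquad\|\nabla^3\mathcal R(\mathbf q)\|\le C'K^3,\qquad C'=26000.$$

Assume $\varepsilon:=C'K^2/\alpha\le\frac12$. Since $\mathcal R\ge0$ on the cube, every minimizer satisfies $\frac\alpha2\|\mathbf q^*\|^2\le1$, and so lies in the ball of radius $1/(2K)$. The loss is strictly convex on this ball, so the minimizer is unique. The constraints $q_i\le1$ are inactive, and the first-order condition reads
$$\mathbf q^*=\bigl(-\nabla\mathcal R(\mathbf q^*)/\alpha\bigr)_+ .$$

The positive part is 1-Lipschitz and $\mathbf s\ge0$. Hence $\|\mathbf q^*-\mathbf s/\alpha\|\le\varepsilon\|\mathbf q^*\|$, which gives $\|\mathbf q^*\|\le2\|\mathbf s\|/\alpha$. By Taylor's formula for $\nabla\mathcal R$, the left side of (6) is at most
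$$\varepsilon\Bigl\|\mathbf q^*-\frac{\mathbf s}\alpha\Bigr\|+\frac{\varepsilon K}2\|\mathbf q^*\|^2\le\Bigl(2\varepsilon^2+2\varepsilon\frac{K\|\mathbf s\|}\alpha\Bigr)\frac{\|\mathbf s\|}\alpha\le4\varepsilon^2\frac{\|\mathbf s\|}\alpha .$$
The last step uses $\|\mathbf s\|\le\sqrt\Lambda\le K$. ∎

For 3-connected networks of bounded degree, one threshold for $\alpha$ therefore serves every size.

### 3.4 Other Cost Exponents

The special role of cuts of size at most two comes from the exponent in the cost. For $p>1$, define $B_p^*$ as in Definition 1 with $\sum_iq_i^p$ in place of $\|\mathbf q\|^2$.

**Theorem 5 (Power costs).** *Let $r\ge2$ be an integer. If $\mathcal G$ is $(2r-1)$-connected, then*
$$\mathbb P(\mathcal G-S\text{ is disconnected})\le6\,(32\Delta)^r\sum_iq_i^r .$$

The proof is in Appendix A. Take $r=\lceil p\rceil$. Then $\sum_iq_i^r\le\sum_iq_i^p$, and
$$1-P_{uv}\le q_u+q_v+\mathbb P(\mathcal G-S\text{ is disconnected}).$$
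So on $(2\lceil p\rceil-1)$-connected networks, $B_p^*$ is at least a positive constant depending only on $p$ and $\Delta$. Example 4 shows that connectivity $2\lceil p\rceil-2$ does not suffice.

## 4 Sharpness of the Results

**Example 1 (Circular ladder).** Two cycles of length $n/2$, with corresponding nodes joined by rungs, form a 3-connected network. Let $q_i=q\le\frac12$. Consider $\lfloor n/4\rfloor$ disjoint pairs of consecutive rungs. In each pair, independently with probability $q^2(1-q^2)$, the first rung is wholly immune and the second is not. Two such events disconnect $\mathcal G-S$. Disconnection therefore has probability tending to one if $nq^2\to\infty$, and the scale $n^{-1/2}$ in Theorem 1(c) is optimal.

**Example 2 (Ring).** Take a ring with uniform profiles, $\theta\ge n$ and $\alpha=\varepsilon n$, where $\varepsilon>0$ is small and fixed. The investment $q_i=x/n$ has loss at most $2/x+\varepsilon x^2/2$. Choosing $x=\varepsilon^{-1/3}$ shows that the optimal loss is at most $3\varepsilon^{1/3}<\frac12$. This forces $\sum_iq_i^*\ge\frac12$, so $\|\mathbf q^*\|\ge1/(2\sqrt n)$.

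On the other hand, $s_i\le2/n$ and $|M_{ij}|\le3$. The second-order formula and the right side of (6) thus both have size $O(n^{-3/2})$, and (6) fails for large $n$. The threshold in Theorem 4 must grow linearly with $\Lambda$.

**Example 3 (Hubs).** Take a cycle of $m$ hubs and a rim cycle of $m^2$ nodes. Join the hubs, in cyclic order, to disjoint arcs of $m$ rim nodes. This network is 3-connected, with $\Lambda=2$ and $\Delta=m+2$.

Invest $3m^{-3/4}$ in each hub and $3m^{-5/4}$ in each rim node, so that $\|\mathbf q\|^2=18/\sqrt m$. A given hub and some node of its arc are both immune with probability $(9+o(1))/m$, and this blocks passage around the cycles at that place. Opposite hubs therefore have $P_{uv}\le2e^{-9/2}+o(1)$. Hence $B^*=O(\Delta^{-1/2})$, and the lower bound in Theorem 2 needs a power of $\Delta$.

**Example 4 (Powers of a ring).** Let $p>1$ and $r=\lceil p\rceil$. Join the nodes of a ring whenever their distance is at most $r-1$. The resulting network has degree and connectivity $2r-2$. For large $n$, each arc between opposite nodes $u,v$ contains at least $n/(4r)$ disjoint runs of $r-1$ nodes, and an immune run in each arc separates $u$ from $v$. The investment $q_i=(8r/n)^{1/(r-1)}$ thus gives $P_{uv}\le2e^{-2}$. Its cost $\sum_iq_i^p$ tends to zero, because $p>r-1$.

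## Conclusions and Policy Implications

On networks of bounded degree with quadratic costs, the 1- and 2-point protection tensors certify a range of validity for the theory built on them. The index $\Lambda$ bounds every higher protection metric and fixes the order of the critical budget.

For a defender, this identifies when thinly spread investment can have a large effect. With bounded degrees it requires many 1-point protections of one pair, or a node with many partners. In a 3-connected system of bounded degree, a small budget buys essentially only the direct immunity of the seed and the target.

Three questions remain open. We have not determined the optimal powers of $\Delta$. Theorem 4 does not cover $\theta<n$, where the attacker may abandon some nodes entirely. Finally, for $r\ge3$ we do not know whether the bound in Theorem 5 can be replaced by $C_r\sum_id_iq_i^r$, as Theorem 1(a) allows for $r=2$.

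## Appendix A: Proofs of Theorems 1 and 5

### A.1 Hypergraphs of odd connectivity

Let $H$ be a hypergraph on a finite nonempty vertex set $N$, with nonempty hyperedges and parallel hyperedges allowed. For $X\subseteq N$, let $\delta(X)$ be the set of hyperedges meeting both $X$ and $N\setminus X$. We call $H$ *$k$-edge-connected* if $|\delta(X)|\ge k$ whenever $\emptyset\ne X\ne N$.

We use the following theorem of Chein, Habib and Maurer [8]. Two sets *overlap* if they intersect and neither contains the other.

> Let $\mathcal F$ be a family of nonempty subsets of a finite set $U$ that contains $U$ and all singletons, and is closed under union, intersection and difference of overlapping members. Call a member *strong* if it overlaps no member. The strong members form a tree under inclusion. Every other member is a union of children of a strong member that has at least three children and is of one of two types. It is *complete* if all nonempty unions of its children are members. It is *linear* if, for some order of its children, the unions that are members are exactly those of consecutive children.

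**Proposition 1.** *Let $r\ge2$ and let $H$ be $(2r-1)$-edge-connected. Delete each hyperedge $e$ independently with probability $p_e$, and let $\kappa$ be the number of resulting components. Then*
$$\mathbb E[\kappa-1]\le\frac{11}r\sum_e|e|\,p_e^r .$$

*Proof.* Assume $|N|\ge2$, and put $k=2r-1$ and $\Sigma=\sum_e|e|p_e^r$. If $|\delta(X)|=k$, call $X$ a *tight set* and $\delta(X)$ a *tight cut*.

*Step 1: a differential inequality.* For $x\ge1$, delete $e$ with probability $\min(1,xp_e)$, and let $F(x)=\mathbb E_x[\kappa-1]$. The function $F$ is bounded, continuous and piecewise polynomial. Call $e$ *saturated* if $xp_e\ge1$.

Let $m_e$ be the number of components that meet $e$. If $e$ is present then $m_e=1$, and if $e$ is deleted then restoring it lowers $\kappa$ by $m_e-1$. Hence, except at finitely many $x$,
$$xF'(x)=\sum_{e\text{ unsaturated}}\mathbb E_x[m_e-1].$$

Call a tight cut *active* if all its hyperedges are deleted and none is saturated. Let $\tau$ be the least size of a set of hyperedges meeting every active cut. Let $E^*$ be such a set together with all saturated hyperedges.

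Suppose $\kappa\ge2$. Every component $X$ satisfies $|\delta(X)|+|\delta(X)\cap E^*|\ge2r$, because either $|\delta(X)|\ge2r$ or $\delta(X)$ is a wholly deleted tight cut. Summing over the components gives
$$2r\kappa\le\sum_{e:\,m_e\ge2}m_e\bigl(1+\mathbf 1_{e\in E^*}\bigr)\le2\sum_e(m_e-1)+2|E^*|.$$
Since $m_e\le|e|$, we obtain
$$r(\kappa-1)\le\sum_{e\text{ unsaturated}}(m_e-1)+\sum_{e\text{ saturated}}|e|+\tau ,$$
which also holds when $\kappa=1$. Take expectations, multiply by $x^{-r-1}$, and integrate over $[1,\infty)$. As $-(x^{-r}F)'=x^{-r-1}(rF-xF')$, this yields
$$F(1)\le\frac\Sigma r+\int_1^\infty\mathbb E_x[\tau]\,x^{-r-1}\,dx.\tag{7}$$
It remains to bound the integral by $10\Sigma/r$.

We record an estimate for one cut. Suppose a tight cut contains a set $A$ of $r$ hyperedges. Since $k>r$, it also contains some $e\notin A$. The cut is active with probability at most $x^{r+1}\mathbf p^Ap_e\mathbf 1_{xp_e<1}$, so
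$$\int_1^\infty\mathbb P_x(\text{the cut is active})\,x^{-r-1}\,dx\le\mathbf p^A.\tag{8}$$

*Step 2: the tree of tight sets.* Fix $o\in N$ and put $U=N\setminus\{o\}$. Every tight cut comes from a tight subset of $U$. The inequalities
$$|\delta(X)|+|\delta(Y)|\ge|\delta(X\cap Y)|+|\delta(X\cup Y)|,\tag{9}$$
$$|\delta(X)|+|\delta(Y)|\ge|\delta(X\setminus Y)|+|\delta(Y\setminus X)|$$
hold for the contribution of each hyperedge separately. They show that the union, intersection and differences of overlapping tight subsets of $U$ are tight. So the quoted theorem applies to the family $\mathcal F$ consisting of the tight subsets of $U$, the singletons of $U$, and $U$.

*Step 3: strong tight sets.* For a strong tight set $X$, let $X^+$ be the smallest strong tight set properly containing it, or $N$ if there is none. Let $\operatorname{ch}(X)\subseteq\delta(X)$ be the set of hyperedges that meet both $X$ and $X^+\setminus X$.

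We claim that $|\operatorname{ch}(X)|\ge r$. This is clear if $X^+=N$. Otherwise, each hyperedge of $\delta(X)\setminus\operatorname{ch}(X)$ lies in $\delta(X^+)$ and not in $\delta(X^+\setminus X)$. Since $\delta(X^+\setminus X)\subseteq\delta(X)\cup\delta(X^+)$, we get
$$k\le|\delta(X^+\setminus X)|\le2|\operatorname{ch}(X)|,$$
and the claim follows because $k=2r-1$.

Fix a hyperedge $e$, and consider the strong tight sets $X$ with $e\in\operatorname{ch}(X)$. Their traces $X\cap e$ are nonempty and pairwise nested or disjoint. They are also distinct, since $X\subsetneq X'$ implies $X^+\subseteq X'$. So there are at most $2|e|$ such sets.

Let $\pi(X)$ be the maximum of $\mathbf p^A$ over the $r$-subsets $A$ of $\operatorname{ch}(X)$. By the inequality of arithmetic and geometric means,
$$\sum_{X\text{ strong and tight}}\pi(X)\le\frac1r\sum_X\sum_{e\in\operatorname{ch}(X)}p_e^r\le\frac{2\Sigma}r.\tag{10}$$
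To bound $\tau$, select one hyperedge from each active cut of a strong tight set. By (8), this contributes at most $\sum_X\pi(X)$ to the integral in (7).

*Step 4: the other tight sets.* Let $Y$ be a complete or linear member, with ordered children $Y_1,\dots,Y_\ell$ and $\ell\ge3$. A union of between $2$ and $\ell-1$ consecutive children is a member of $\mathcal F$ other than $U$ or a singleton, so it is tight. By Step 2, each $Y_i$ and $Y$ itself are then tight. Put $Y_0=N\setminus Y$ and arrange $Y_0,\dots,Y_\ell$ in a circle. Taking complements shows that every proper nonempty arc of this circle is tight.

We claim that a hyperedge $e$ meeting two nonconsecutive parts meets every part. Given a third part $Y_t$, divide the circle into consecutive nonempty arcs $A_1,\dots,A_4$ such that $A_2=Y_t$ and $e$ meets $A_1$ and $A_3$. For the sets $A_1\cup A_2$ and $A_2\cup A_3$, both sides of (9) equal $2k$. Equality therefore holds for each hyperedge. Since $e$ contributes two to the left side, it belongs to $\delta(A_2)$, which proves the claim.

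Let $Z$ be the set of hyperedges meeting all parts. Let $R_i$ be the set of those meeting exactly $Y_i$ and $Y_{i+1}$, with indices modulo $\ell+1$. The cuts of the arcs are the disjoint unions
$$Z\cup R_i\cup R_j,\qquad0\le i<j\le\ell .$$
They all have size $k$, so the sets $R_i$ have a common size $w$, and $|Z|=k-2w$.

If $Y$ is complete, reordering the children makes any two given parts nonconsecutive, so $w=0$. Whenever $w=0$, every union of children has the cut $\delta(Y_1)$, which Step 3 has covered. We may thus assume that $Y$ is linear and $1\le w\le r-1$.

Choose $Z'\subseteq Z$ with $|Z'|=r-w$. For $1\le i\le\ell-1$, the set $Z'\cup R_i$ is an $r$-subset of $\operatorname{ch}(Y_i)$. With $\omega=\sum_{i=1}^{\ell-1}\mathbf p^{R_i}$, we therefore have $\mathbf p^{Z'}\omega\le\sum_{i=1}^\ell\pi(Y_i)$. The cuts fall into three groups.

- The cut with $(i,j)=(0,\ell)$ is $\delta(Y)$, which Step 3 has covered.
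- For the cuts with exactly one index in $\{0,\ell\}$, select one hyperedge from each active cut. By (8), this contributes at most $2\mathbf p^{Z'}\omega$ to the integral.
- A single hyperedge of $Z'$ meets all the remaining cuts. It is needed only if $Z'$ and two of $R_1,\dots,R_{\ell-1}$ are wholly deleted. Its contribution is at most
$$\int_0^\infty x^{r-w}\mathbf p^{Z'}\min\{1,(x^w\omega)^2\}\,x^{-r-1}\,dx=\frac2w\,\mathbf p^{Z'}\omega .$$

So $Y$ contributes at most $4\sum_{i=1}^\ell\pi(Y_i)$. Each strong set has at most one parent. The integral in (7) is therefore at most $5\sum_X\pi(X)$, which is at most $10\Sigma/r$ by (10). ∎

### A.2 From nodes to hyperedges

Pairwise nonadjacent nodes act as hyperedges on the components of the rest of the network. The next lemma places a random independent set inside a larger one, within which it is dominated by independent sampling.

**Lemma 1.** *Let $\Gamma$ be a finite graph with linearly ordered vertices. Let $\lambda_i\ge0$ and $0<\rho_i<1$, and put*
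$$\sigma_i=\rho_i\prod_{j<i,\ j\sim i}(1-\rho_j).$$
*Let $J$ be a random independent set of $\Gamma$ with $\mathbb P(J=A)$ proportional to $\boldsymbol\lambda^A$. There is a random independent set $I\supseteq J$ such that:*

1. *$\mathbb P(i\in I)\le\lambda_i+\rho_i$ for every $i$.*
2. *Given $I$, the set $J$ is stochastically dominated by the set that contains each $i\in I$ independently with probability $\min(1,\lambda_i/\sigma_i)$.*

*Proof.* Start from $J$ and scan the vertices in order. If $i$ is neither in the current set nor adjacent to it, add it with probability $\rho_i$. Let $I$ be the final set. The first assertion follows from $\mathbb P(i\in J)\le\lambda_i$.

Fix an independent set $I_0$. For $A\subseteq I_0$,
$$\mathbb P(I=I_0\mid J=A)=\prod_{i\in I_0\setminus A}\rho_i\prod_{j\in O(A)}(1-\rho_j),$$
where $O(A)$ consists of the vertices outside $I_0$ with no neighbor in $A$ and no earlier neighbor in $I_0$. For $i\in I_0\setminus A$, the set $O(A\cup\{i\})$ is obtained from $O(A)$ by removing only earlier neighbors of $i$. Therefore
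$$\mathbb P(J=A\cup\{i\},\,I=I_0)\le\frac{\lambda_i}{\sigma_i}\,\mathbb P(J=A,\,I=I_0).$$
So, given $I$ and the membership in $J$ of any other vertices, $i$ belongs to $J$ with probability at most $\lambda_i/\sigma_i$. Revealing the vertices of $I$ one at a time gives the domination. ∎

### A.3 Proof of Theorem 1

We use sparse certificates [10, 18]. Every graph $\mathcal G$ has a spanning subgraph $\mathcal G_0$ that is a union of three forests and in which the ends of each omitted edge are joined by three internally disjoint paths. In particular,
$$|Z|\le2\ \text{ and }\ \mathcal G-Z\text{ connected}\quad\Longrightarrow\quad\mathcal G_0-Z\text{ connected}.\tag{11}$$

Call a set of nodes $A$ *harmless* if it is independent in $\mathcal G$ and $\mathcal G-A$ is connected. Every node of a harmless set has a neighbor outside it, so subsets of harmless sets are harmless. Define
$$\mu(S)=\min\{|S\setminus A|:\ A\subseteq S,\ A\text{ harmless}\}.$$
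Adding a node to $S$ increases $\mu$ by zero or one.

**Proposition 2.** *If $\mathcal G$ is 2-connected, then $\mathbb E\,\mu(S)\le2000\,W(\mathbf q)$.*

*Proof.* The expected number of immune nodes with $q_i>\frac12$ is at most $2W(\mathbf q)$. At this additive cost we set those $q_i$ to zero, and so assume $q_i\le\frac12$ for all $i$.

Let $\Gamma$ be $\mathcal G_0$ with all pairs of partners added as edges. Let $J$ be the set of isolated vertices of $\Gamma[S]$, and let $\kappa$ be the number of components of $\mathcal G_0-J$. Let $S^+$ be the set of nodes of $S$ that have a $\mathcal G$-neighbor or a partner in $S$. Then
$$\mu(S)\le|S^+|+\kappa-1.\tag{12}$$
Indeed, $J$ is independent in the connected graph $\mathcal G_0$. So, as long as $\mathcal G_0-J$ is disconnected, some node of $J$ is adjacent to two of its components. Removing at most $\kappa-1$ nodes from $J$ therefore makes $\mathcal G_0-J$ connected. Removing also the nodes of $S^+$, which include $S\setminus J$, leaves a harmless set.

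Using $2q_iq_j\le q_i^2+q_j^2$, we have
$$\mathbb E|S^+|\le\sum_i(d_i+b_i)q_i^2\le W(\mathbf q).$$

To bound $\kappa$, condition on $S\setminus J$. Then $J$ has the law required in Lemma 1, with $\lambda_i=0$ on $S\setminus J$ and its $\Gamma$-neighbors, and $\lambda_i=q_i/(1-q_i)\le2q_i$ elsewhere. Take $\rho_i=1/(14(1+b_i))$. Since $\mathcal G_0$ is a union of three forests, every $U\subseteq V$ satisfies
$$\sum_{i\in U}\ \sum_{j\in U,\ j\sim_\Gamma i}\rho_j=\sum_{j\in U}\rho_j\deg_{\Gamma[U]}(j)\le\frac{6|U|+|U|}{14}=\frac{|U|}2 .$$
So every nonempty $U$ has a node whose inner sum is at most $\frac12$. Repeatedly placing such a node last gives an order with $\sigma_i\ge\rho_i/2$.

Let $I$ be given by Lemma 1, and put $p_i=\min(1,4q_i/\rho_i)$. Then
$$\mathbb P(i\in I)\,p_i^2\le2q_i\cdot\frac{4q_i}{\rho_i}+\rho_i\Bigl(\frac{4q_i}{\rho_i}\Bigr)^2=336(1+b_i)q_i^2 .$$

Form a hypergraph whose vertices are the components of $\mathcal G_0-I$. For each $i\in I$ it has one hyperedge, consisting of the at most $d_i$ components adjacent to $i$ in $\mathcal G_0$. Deleting the hyperedges indexed by $J$ leaves exactly $\kappa$ components.

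This hypergraph is 3-edge-connected. Otherwise some $Z\subseteq I$ with $|Z|\le2$ would disconnect $\mathcal G_0$, and hence $\mathcal G$ by (11). As $\mathcal G$ is 2-connected, $Z$ would be a pair of partners, contrary to the independence of $I$ in $\Gamma$.

The number of components increases with the set of deleted hyperedges. Lemma 1 and Proposition 1 with $r=2$ now give
$$\mathbb E[\kappa-1]\le\frac{11}2\sum_id_i\,\mathbb P(i\in I)\,p_i^2\le1848\,W(\mathbf q).$$
Together with (12), this proves the proposition. ∎

*Proof of Theorem 1.* If $\mathcal G-S$ is disconnected then $\mu(S)\ge1$, which gives (a). For (c), apply (a) to $\mathcal G_0$. By (11) it is 3-connected, and its degrees sum to at most $6n$.

For (b), the case $u=v$ is trivial. Otherwise let $u=v_0,v_1,\dots,v_m=v$ be the 1-point protections of $(u,v)$, in their order along a path. Consecutive nodes $v_{h-1},v_h$ lie in a block $\mathcal B_h$, which is a single edge or a maximal 2-connected subgraph. The sets $V_h=V(\mathcal B_h)\setminus\{v_{h-1},v_h\}$ are disjoint and contain none of $v_0,\dots,v_m$. Hence
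$$P_{uv}(\mathbf q)=\prod_{h=0}^m(1-q_{v_h})\prod_{h=1}^mQ_h(\mathbf q|_{V_h}),\tag{13}$$
where $Q_h$ is the probability that $v_{h-1}$ and $v_h$ are joined in $\mathcal B_h$ by a path with no immune interior node.

A single edge has $Q_h=1$. Paths between nodes of a block stay in that block, so degrees and numbers of partners in $\mathcal B_h$ are at most those in $\mathcal G$. Part (a) therefore gives $1-Q_h\le2000\,W(\mathbf q|_{V_h})$. Summing over $h$ proves (b). ∎

### A.4 Proof of Theorem 5

We may assume $p_i:=32\Delta q_i\le1$ for all $i$, since otherwise the bound is trivial. Let the vertices of $\Gamma$ be the nonempty connected node sets $D$ of $\mathcal G$. Two distinct sets are adjacent if their union is connected. The family $J$ of components of $\mathcal G[S]$ has the law required in Lemma 1, with
$$\lambda_D=\prod_{i\in D}\frac{q_i}{1-q_i}\le(2\mathbf q)^D.$$

Put $\varepsilon=1/(8\Delta)$ and $\rho_D=\varepsilon^{|D|}$, and use any order. A node lies in at most $(e\Delta)^{m-1}$ connected sets of size $m$ [3]. Hence
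$$\sum_{D\ni i}\varepsilon^{|D|}\le2\varepsilon,\qquad\sum_{D\ni i}|D|\,\varepsilon^{|D|}\le4\varepsilon .$$
Every $\Gamma$-neighbor of $D$ contains one of the at most $(\Delta+1)|D|$ nodes in or adjacent to $D$. Thus
$$\sigma_D\ge\varepsilon^{|D|}(1-2\varepsilon)^{(\Delta+1)|D|}\ge(\varepsilon/2)^{|D|},$$
and so $\lambda_D/\sigma_D\le\mathbf p^D$. The family $I$ of Lemma 1 also satisfies $\mathbb P(D\in I)\le2\varepsilon^{|D|}$.

If the sets in $I$ cover $V$, then $I=\{V\}$ and $S\in\{\emptyset,V\}$, so $\mathcal G-S$ is not disconnected. Otherwise, form a hypergraph whose vertices are the components of $\mathcal G-\bigcup I$. For each $D\in I$ and each $i\in D$, include one hyperedge consisting of the at most $\Delta|D|$ components adjacent to $D$, and delete it with probability $p_i$. All $|D|$ copies are then deleted with probability $\mathbf p^D$.

For any nontrivial bipartition of the vertices, the sets $D\in I$ adjacent to both sides together form a node cut of $\mathcal G$. The hypergraph is therefore $(2r-1)$-edge-connected. Moreover, $\mathcal G-S$ is disconnected exactly when deleting all copies belonging to the sets in $J$ disconnects the hypergraph. By Lemma 1 and Proposition 1, this has probability at most
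$$\frac{11}r\sum_ip_i^r\sum_{D\ni i}2\varepsilon^{|D|}\Delta|D|\le\frac{11}r\sum_ip_i^r\le6(32\Delta)^r\sum_iq_i^r.\qquad∎$$

## Appendix B: Proof of Theorem 3

We first state a variant of Samorodnitsky's inequality for binary matroids [20, Proposition 1.3].

**Lemma 2.** *Let $g$ be a set function that increases by an amount in $[0,1]$ whenever an element is added. Let $\mathbb E_{\mathbf p}$ refer to independent sampling with probabilities $\mathbf p$, and put $p_i'=\min(1,2p_i)$. Then $\mathbb E_{\mathbf p}\,e^g\le\exp(\mathbb E_{\mathbf p'}g)$.*

*Proof.* We use induction on the number of elements. Fix an element $i$. Let $m$ and $m+t$ be the means of $g$ when $i$ is absent and present, respectively, and the other elements are sampled according to $\mathbf p'$. Then $0\le t\le1$, so $e^t-1\le2t$. The induction hypothesis gives
$$\mathbb E_{\mathbf p}\,e^g\le e^m\bigl(1+p_i(e^t-1)\bigr)\le e^{m+p_i't}.\qquad∎$$

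*Proof of Theorem 3.* The factors in (13) involve disjoint sets of variables, so the left side of (4) factorizes in the same way. The factors $1-q_{v_h}$ contribute at most $\exp(\sum_ia^i_{uv}y_i)$, and this also settles the case $u=v$.

It therefore suffices to treat one block. Let $\mathcal G$ be 2-connected with degrees at most $\Delta$. Let $\sum_Tc(T)\mathbf q^T$ be the probability that two given nodes are joined by a path with no immune interior node. We show that
$$\sum_T|c(T)|\,\mathbf y^T\le\exp\bigl(3\cdot10^5\,\Delta^2\,W(\mathbf y)\bigr).\tag{14}$$

*Step 1: the support of the coefficients.* For $S\subseteq V$, consider the equivalence relation on edges generated by sharing an end outside $S$. Let $\nu(S)+1$ be the number of classes. Let $\Pi(S)\subseteq S$ be the set of nodes incident with edges of at least two classes. We use three facts.

- Enlarging $S$ refines the partition, so $\Pi$ is increasing.
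- Removing a node $i$ from $S$ leaves the partition unchanged if $i\notin\Pi(S)$. Otherwise it lowers $\nu$ by at least $1$ and at most $\Delta-1$.
- A harmless set has $\nu=0$. Hence $\nu(S)\le(\Delta-1)\mu(S)$.

The two given nodes are joined exactly when an edge at one is equivalent to an edge at the other. Suppose $i\in T\setminus\Pi(T)$. Then $i\notin\Pi(A)$ for all $A\subseteq T$, so the terms of the alternating sum for $c(T)$, as in (1), cancel in pairs. Thus $c(T)\ne0$ implies $\Pi(T)=T$. For such $T$, the inclusion $T\subseteq S$ implies $T\subseteq\Pi(S)$. In all cases $|c(T)|\le2^{|T|}$.

*Step 2: an exponential moment.* Let $L=\{i:y_i>1/(12\Delta)\}$. Draw $S$ with $q_i=1$ for $i\in L$, and $q_i=3\Delta y_i\le\frac14$ otherwise. Then
$$2^{|T|}\mathbf y^T=(2\mathbf y)^{T\cap L}\Bigl(\frac2{3\Delta}\Bigr)^{|T\setminus L|}\mathbb P(T\subseteq S).$$
By Step 1,
$$\sum_T|c(T)|\,\mathbf y^T\le\prod_{i\in L}(1+2y_i)\cdot\mathbb E\Bigl(1+\frac2{3\Delta}\Bigr)^{|\Pi(S)\setminus L|}.$$
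Since $2y_i\le24\Delta y_i^2$ on $L$ and $\frac23<\ln2$, we get
$$\sum_T|c(T)|\,\mathbf y^T\le e^{24\Delta\|\mathbf y\|^2}\ \mathbb E\exp\Bigl(\frac{\ln2}\Delta\,|\Pi(S)\setminus L|\Bigr).\tag{15}$$

*Step 3: from $\Pi$ to $\mu$.* Draw $S_0$ with probabilities $\min(1,2q_i)$, and let each node of $S_0\setminus L$ leave independently at rate one. Let $S_t$ be the set remaining at time $t$. Then $S_{\ln2}$ has the law of $S$, and $N_t=|\Pi(S_t)\setminus L|$ is nonincreasing in $t$.

Put $\gamma=\Delta/(\Delta-1)$ and
$$\xi_t=\gamma^{\nu(S_t)}\exp\Bigl(\frac1\Delta\int_0^tN_{t'}\,dt'\Bigr).$$
The quantity $\nu(S_t)$ drops by at least one at rate $N_t$. The drift of $\xi_t$ is therefore at most $\xi_tN_t(1/\Delta+1/\gamma-1)=0$, so $\xi_t$ is a supermartingale. Since $\gamma^{\Delta-1}\le e$,
$$\mathbb E\exp\Bigl(\frac{\ln2}\Delta N_{\ln2}\Bigr)\le\mathbb E\,\xi_{\ln2}\le\mathbb E\,\gamma^{\nu(S_0)}\le\mathbb E\,e^{\mu(S_0)}.$$

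Finally, $\min(1,4q_i)\le12\Delta y_i$ for every $i$. Lemma 2 and Proposition 2 give
$$\mathbb E\,e^{\mu(S_0)}\le\exp\bigl(2000\cdot144\,\Delta^2\,W(\mathbf y)\bigr).$$
Together with (15), this proves (14) and the first inequality in (4). The second follows from (3).

For (5), let $\mathbf y\neq0$ and apply (4) to $x\mathbf y$ with $x=\sqrt k/(K\|\mathbf y\|)$. The terms with $|T|=k$ sum to at most $e^{\sqrt k+k}\le e^{2k}$. Dividing by $x^k$ gives (5). ∎
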